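\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Comm}{\mathrm{Comm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Sharp Communication Bounds for Domain Decomposition Methods\\ for High-Frequency Heterogeneous Helmholtz Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how many bits the subdomains must exchange, in the worst case and with the setup included, to solve one heterogeneous Helmholtz problem in the unit square or cube. The data are smooth on the scale of the wavelength, and the solution operator is polynomially bounded. For wavenumber $k$, absorption $\eps\ge0$, subdomain size $H$ and overlap $\delta\le H$, the number of bits in dimension $d$ is
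\[
k^{d+o(1)}\min\Big\{1,\ \frac{1}{H\sqrt{\eps}},\ \frac{1}{H\eps\delta}\Big\},
\]
provided that this exceeds the size $k^{d-1}/H$ of one interface exchange by a fixed positive power of $k$. The lower bound holds for every algorithm, deterministic or randomized, with any coarse space and any number of iterations. It needs only a small constant relative accuracy and media of arbitrarily small fixed contrast. When the minimum is less than one, a one-level Schwarz method attains the bound, so no coarse space can reduce the communication by a power of $k$. When it equals one, no method improves by a power of $k$ on sending the entire medium to one processor.
\end{abstract}

\section{Introduction}

Wave simulations in seismic imaging, acoustics and photonics lead to Helmholtz problems that are too large for one processor. In a domain decomposition method, each processor stores the medium on one subdomain and learns about the rest through messages. The approach works well for diffusion problems because a few exchanges of interface values suffice, so that the communication scales with the surface of the subdomains and not with their volume. This paper asks whether any method can be as economical for the Helmholtz equation with a large wavenumber $k$.

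One-level Schwarz methods exchange data only between neighbours. Their convergence has been analyzed with absorption \cite{GSZ} and without it \cite{GGGLS}. Their iteration counts grow as the subdomains shrink, and are observed to be of order $k$ in the massively parallel regime \cite{XYGGZ}. Two-level methods add a global coarse problem. Iteration counts independent of $k$ are now known for coarse spaces built from local eigenproblems \cite{HL,MASZ}, localized orthogonal decomposition \cite{LXZZ}, piecewise polynomials \cite{GSV,GS,GST} and edge multiscale functions \cite{FGLW,FGLL}. These results count a coarse solve as one step, although the coarse problem grows with $k$.

Our starting point is the paper of Fu, Gong, Li and Wang \cite{FGLW}. It asks whether a coarse space can accelerate the exchange of information among subdomains, and whether it can reduce the overlap that is needed. It closes by asking for a scalable solver for the coarse problem. Iteration counts cannot settle these questions, since a method can move communication from the iteration into the coarse solver or the setup. We therefore count all the bits that are exchanged, and minimize over all methods.

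In this work, we compute this minimum up to a factor $k^{o(1)}$. Consider $-\Delta u-k^2nu+\ii\eps u=f$ in $(0,1)^d$, $d=2,3$, with an impedance boundary condition. Each processor knows $n$ and $f$ on a cube of side $H$ enlarged by an overlap $\delta\le H$. Set
\begin{equation}\label{eq:Phi}
\Phi:=\min\Big\{kH,\ \frac{k}{\sqrt\eps},\ \frac{k}{\eps\delta}\Big\},\qquad\text{with } k/0:=\infty .
\end{equation}
Suppose that the data are smooth on the scale $1/k$, that the solution operator is polynomially bounded, and that $\Phi$ is at least a fixed positive power of $k$. We prove in Theorem \ref{thm:main} that the worst-case number of bits needed to solve the problem for one source is
\begin{equation}\label{eq:informal}
\frac{k^{d-1+o(1)}}{H}\,\Phi .
\end{equation}
This is the cost of $\Phi$ exchanges of interface values sampled at the wavelength. There are three regimes.
\begin{itemize}
\item If $\Phi=k/(\eps\delta)$, a one-level Schwarz method is optimal. The cost is proportional to $1/\delta$, and no coarse space can make up for a smaller overlap.
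\item If $\Phi=k/\sqrt\eps$, it is optimal to enlarge the overlap to $\eps^{-1/2}$ by exchanging coefficients, and then to run the same one-level method.
\item If $\Phi=kH$, which includes $\eps=0$, the cost is $k^{d+o(1)}$. This is the number of bits in a description of the whole medium.
\end{itemize}
The theorem concerns the worst heterogeneous medium and the volume of communication. It does not bound the number of rounds, which a coarse space does reduce, and it does not apply to a medium that all processors know in advance.

The upper bound combines the shifted Laplacian \cite{EVO} with the low-dimensional approximation of local solutions \cite{BH,BL}. For the lower bound we build, on both sides of an interface, networks of optical waveguides that encode dense matrices $A$ and $B$, so that the wave amplitudes on the interface solve $(A+B)x=b$. The synthesis of unitary matrices from couplers and phase shifters is due to Reck, Zeilinger, Bernstein and Bertani \cite{Reck}; see also \cite{Clements}. Solving equations with wave networks appears in \cite{EEE}, and a universality result for Maxwell's equations in \cite{Aug}. What we need is a rigorous construction in a smooth scalar medium that loses only a factor $k^{o(1)}$ in the number of channels, the depth and the tolerated absorption. These three quantities determine \eqref{eq:informal}.

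We also need a lower bound for linear systems in Yao's communication model \cite{Yao}. The published bounds known to us concern a prescribed class of algorithms \cite{BDHS}, exact solutions \cite{LT,VWW}, or one-way communication \cite{DKS}. Our reduction requires approximate solutions and unlimited interaction. We therefore prove the required bound as an auxiliary result (Theorem \ref{thm:linear}), without claiming priority for it. Testing protocols on weakly correlated Gaussian inputs follows \cite{CR,GSTW}. The other tools are Beckner's complex hypercontractivity \cite{Beckner}, which is used for Fourier level inequalities in \cite{CLWW}, the known oscillation of the eigenvalue density of Gaussian matrices \cite{FFG}, and protocol compression \cite{BBCR}.

Section \ref{sec:model} describes the problem and the communication model. Section \ref{sec:schwarz} presents the methods that give the upper bound. Section \ref{sec:media} constructs the waveguide media, and Section \ref{sec:analysis} proves the lower bound and the main theorem. For functions, $\|\cdot\|_D$ is the $L^2(D)$ norm, and we omit $D$ when it is the whole domain. For vectors, $|\cdot|$ is the Euclidean norm. We equip $V:=H^1(\Omega)$ with $\|v\|_V^2:=\|\nabla v\|^2+k^2\|v\|^2$. Distances are measured in the maximum norm. The constants $c$, $C$ and those in $\lesssim$ and $O(\cdot)$ are independent of $k,H,\delta,\eps$ and the data, and $k$ is always sufficiently large.

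\section{The Helmholtz equation and its distributed solution}\label{sec:model}

Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $\eps\ge0$. We consider
\begin{equation}\label{eq:helm}
-\Delta u-k^2nu+\ii\eps u=f\quad\text{in }\Omega,\qquad \partial_\nu u+\ii ku=0\quad\text{on }\partial\Omega .
\end{equation}
For $0\le\eta\le k^2$ and a real coefficient $0\le n\le 2$, define
\[
a_\eta(v,w):=\int_\Omega\big(\nabla v\cdot\nabla\bar w-k^2nv\bar w+\ii\eta v\bar w\big)\dd x+\ii k\int_{\partial\Omega}v\bar w\dd s ,
\]
and let $R_\eta$ be the solution operator, so that $u=R_\eps f$. We write $\|R_\eta\|$ for its norm on $L^2(\Omega)$. The imaginary part of $a_\eta(v,v)$ and G\aa rding's inequality give the standard bounds
\begin{equation}\label{eq:resolvent}
\|R_\eta\|\le\eta^{-1},\qquad \|R_\eta\|_{V'\to V}\lesssim 1+k^2\|R_\eta\| .
\end{equation}

Fix a contrast $\theta\in(0,1/2]$ and a constant $C_\alpha$ for each multi-index $\alpha$.

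\begin{assumption}[Admissible data]\label{ass:data}
The functions $n$ and $f$ are smooth on $\overline\Omega$, $n$ is real, and
\begin{equation}\label{eq:smooth}
|n-1|\le\theta,\qquad |\partial^\alpha n|+|\partial^\alpha f|\le C_\alpha k^{|\alpha|}\quad\text{for all }\alpha .
\end{equation}
Moreover, $\|R_\eps\|\le k^{13}$.
\end{assumption}

The last condition holds automatically if $\eps\ge k^{-13}$.

Let $1/H\ge8$ be an integer, and partition $\Omega$ into cubes $K_i$ of side $H$. For $E\subset\Omega$ and $r>0$ put $E^r:=\{x\in\Omega:\dist(x,E)<r\}$, and let $E^0:=E$. Given $0\le\delta\le H$, processor $i$ receives the restrictions of $n$ and $f$ to $\Omega_i:=K_i^\delta$. There may be further processors that receive no data, such as a coarse solver.

A \emph{solver} is a communication protocol among these processors. All of them know the parameters and share a source of randomness, and each may perform arbitrary measurable computations. Bits are sent one at a time and can be read by everybody. The earlier bits and the shared randomness determine who sends next. At the end each processor returns a function $\tilde u_i\in L^2(\Omega)$. For all admissible data, the sum $\tilde u:=\sum_i\tilde u_i$ must satisfy
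\begin{equation}\label{eq:tol}
\|u-\tilde u\|\le\tau\|u\|+k^{-s}
\end{equation}
with probability at least $2/3$. Here $\tau\ge0$ and $s\ge4$ are fixed. The \emph{cost} of a solver is the largest total number of bits that it sends, and $\Comm(k,H,\delta,\eps)$ is the least cost of any solver.

This model is generous, which strengthens the lower bound. It covers any discretization, coarse space, multilevel hierarchy or Krylov method that achieves \eqref{eq:tol}. A cube $K_i$ is the part of the domain stored by one processor, and it may contain many smaller Schwarz subdomains. The solvers in our upper bound are deterministic and use only point-to-point messages in a fixed schedule.

\begin{assumption}[Propagative regime]\label{ass:regime}
For a fixed $\sigma\in(0,1)$, the number $\Phi$ in \eqref{eq:Phi} satisfies $\Phi\ge k^\sigma$.
\end{assumption}

Thus a subdomain contains many wavelengths, and the attenuation length $k/\eps$ is much larger than both the wavelength and the overlap. In particular $\eps\le k^2$.

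\section{The Schwarz methods}\label{sec:schwarz}

In this section Assumptions \ref{ass:data} and \ref{ass:regime} hold, and $N:=s+30$.

\subsection{Encoding of data and local solutions}

Refine the cubes $K_i$ into cells of side comparable to $k^{-1-\sigma/(2d)}$. On each cell, replace $n$ and $f$ by their Taylor polynomials of degree $\lceil 2dN/\sigma\rceil$ with rounded coefficients. By \eqref{eq:smooth}, this gives functions $\tilde n$ and $\tilde f$ with
\begin{equation}\label{eq:taylor}
|n-\tilde n|+|f-\tilde f|\le k^{-N},\qquad\text{described by $O(k^{d+\sigma/2}\log k)$ bits per unit volume.}
\end{equation}

Next we encode local solutions, using the iterated Caccioppoli argument of \cite{BH,BL}. Let $D\subset\Omega$ be open. We call $v\in L^2(D)$ a \emph{local solution in $D$ with source $g$} if $v$ is of class $H^1$ away from $\Omega\setminus D$, and $a_\eta(v,w)=(g,w)$ for all $w\in V$ that vanish near $\Omega\setminus D$. Let $\chi$ be a real Lipschitz function vanishing near $\Omega\setminus D$. For every $w\in V$,
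\begin{equation}\label{eq:commutator}
a_\eta(\chi v,w)=(\chi g,w)+\int_\Omega\nabla\chi\cdot(v\nabla\bar w-\bar w\nabla v)\dd x .
\end{equation}
If $g=0$, the real part of $a_\eta(v,\chi^2v)=0$ gives
\begin{equation}\label{eq:cacc}
\|\nabla(\chi v)\|^2\le\|v\nabla\chi\|^2+2k^2\|\chi v\|^2 .
\end{equation}

\begin{lemma}[Encoding of local solutions]\label{lem:code}
Let $0\le n\le2$ be measurable, $0\le\eta\le k^2$, $\|R_\eta\|\le2k^{13}$ and $k^{-2}\le h\le k^{-1}$. Let $E\subset\Omega$ be an axis-parallel box with sides at most $3H$, possibly with another such box removed. Consider all local solutions in $E^h$ with a given source $g$ and norm at most $k^{20}$. Their restrictions to $E$ can be encoded, with error at most $k^{-N}$ in $L^2(E)$, by
\[
O\big((H/h)^{d-1}\log^{d+1}k\big)
\]
bits. The code depends on $n$ and $g$ only through their restrictions to $E^h$.
\end{lemma}

\begin{proof}
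The set of restrictions is determined by the data on $E^h$, so it suffices to bound its covering number. After subtracting one element, we may assume that $g=0$ and $\|v\|_{E^h}\le2k^{20}$. By \eqref{eq:cacc}, the local solutions then form a closed subspace of $L^2(E^h)$.

Let $M=\lceil C\log k\rceil$, and define the nested rings
\[
S_j:=\Big\{x\in\Omega:\ \frac{jh}{4M}<\dist(x,E)<h-\frac{jh}{4M}\Big\},\qquad 0\le j\le M .
\]
Partition $\Omega$ into cubes of side comparable to $ch/M$, with $c$ small. Since $|S_0|\lesssim H^{d-1}h$, the number of cubes meeting $S_1$ is $M_0\lesssim(H/h)^{d-1}M^d$. Suppose that $v$ has mean zero on each of them. The cubes meeting $S_{j+1}$ lie in $S_{j+1/2}$, so Poincar\'e's inequality and \eqref{eq:cacc} give
\[
\|v\|_{S_{j+1}}\le Cc\,\frac hM\,\|\nabla v\|_{S_{j+1/2}}\le\frac12\|v\|_{S_j},\qquad 0\le j<M.
\]
Hence the $H^1(S_M)$ norm of $v$ is at most $k^32^{-M}\|v\|_{E^h}$. Apply \eqref{eq:commutator} with a cutoff that equals one on $E$ and varies only in $S_M$. By \eqref{eq:resolvent}, we obtain $\|v\|_E\le k^{-N-21}\|v\|_{E^h}$ if the constant in $M$ is large enough.

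The restriction map has norm at most one, and we have shown that it is within $k^{-N-21}$ of a map of rank at most $M_0$. A ball of radius $2k^{20}$ in $\C^{M_0}$ has a $k^{-N}/2$-net with $\exp(O(M_0\log k))$ points. This proves the assertion.
\end{proof}

\subsection{The centralized solver}

\begin{proposition}\label{prop:central}
There is a deterministic solver of cost at most $k^{d+\sigma}$.
\end{proposition}

\begin{proof}
Each processor sends $\tilde n$ and $\tilde f$ on $K_i$ to a central processor, which solves \eqref{eq:helm} with these data. By \eqref{eq:taylor}, the perturbed solution operator has norm at most $2k^{13}$, and the perturbed solution differs from $u$ by $O(k^{28-N})$. The central processor sends to processor $i$ the functions $\tilde n,\tilde f$ on $K_i^{1/k}$, and the solution on $K_i$ encoded by Lemma \ref{lem:code} with $h=1/k$. Processor $i$ returns the decoded function extended by zero. The total cost is $O(k^{d+\sigma/2}\log k)$.
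\end{proof}

\subsection{The one-level solver}

Now suppose that $\Phi<kH$. Then $\eps>0$, and the \emph{effective overlap} $\delta_*:=\max\{\delta,\eps^{-1/2}\}$ satisfies
\begin{equation}\label{eq:deltastar}
\Phi=\frac{k}{\eps\delta_*},\qquad \delta_*\le H,\qquad \eps\delta_*^2\ge1,\qquad k\delta_*\ge\Phi\ge k^\sigma .
\end{equation}
If $\delta_*>\delta$, the processors replace $n$ by $\tilde n$ everywhere, and processor $i$ obtains $\tilde n$ on $K_i^{\delta_*}$ from its neighbours. This changes $u$ by $O(k^{2-N})$. Since $k\delta_*=\Phi$ in this case, it costs
\begin{equation}\label{eq:setup}
O\big(H^{-1}\delta_*k^{d+\sigma/2}\log k\big)=O\big(H^{-1}k^{d-1+\sigma/2}\Phi\log k\big)
\end{equation}
bits. We may thus assume that processor $i$ knows the coefficient on $K_i^{\delta_*}$.

Let $\eta:=C_*k\delta_*^{-1}\log k$, with $C_*$ a large constant. By \eqref{eq:deltastar}, $2\eps\le\eta\le k^2$. Let $R_\eta^{(i)}$ be the solution operator of $a_\eta$ on the subspace of $V$ of functions vanishing outside $K_i^{\delta_*}$. The following is a Combes--Thomas estimate \cite{CT}.

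\begin{lemma}[Localization]\label{lem:decay}
If $C_*$ is large enough and $g\in L^2(\Omega)$ vanishes outside $K_i^{\delta_*/2}$, then
\[
\|R^{(i)}_\eta g-R_\eta g\|+\|R_\eta^{(i)}g\|_{\Omega\setminus K_i^{3\delta_*/4}}\le k^{-N-2}\|g\| .
\]
\end{lemma}

\begin{proof}
Put $v=R_\eta^{(i)}g$, $\lambda=\eta/(8k)$, $\psi=\lambda\dist(\cdot,K_i^{\delta_*/2})$ and $w=e^\psi v$. Testing with $e^{2\psi}v$ and taking real and imaginary parts gives
\[
\|\nabla w\|^2\le(2k^2+\lambda^2)\|w\|^2+\|g\|\|w\|,\qquad \eta\|w\|\le2\lambda\|\nabla w\|+\|g\| .
\]
The first inequality implies $\|\nabla w\|\le2k\|w\|+\|g\|/k$. The second then gives $\|w\|\lesssim\|g\|/\eta$, so $\|w\|_V\lesssim\|g\|$. Outside $K_i^{3\delta_*/4}$ we have $e^{-\psi}\le k^{-C_*/32}$, which bounds $v$ and $\nabla v$ there. Finally, apply \eqref{eq:commutator} with a cutoff equal to one on $K_i^{3\delta_*/4}$, and use \eqref{eq:resolvent}.
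\end{proof}

The operator $T:=\ii(\eta-\eps)R_\eta$ satisfies $\|T\|\le1-\eps/\eta$, and
\begin{equation}\label{eq:series}
u=\frac{1}{\ii(\eta-\eps)}\sum_{j\ge1}T^jf .
\end{equation}
We evaluate this series by local solves. To keep the messages of interface size, we let the region kept by each processor grow slightly at every step. Each message is then part of a solution without source. Put
\[
J:=\big\lceil N(\eta/\eps)\log k\big\rceil,\qquad r_j:=\frac{j\delta_*}{2J},\qquad h:=\min\Big\{\frac1k,\frac{\delta_*}{2J}\Big\}.
\]
By \eqref{eq:deltastar}, $J\lesssim\Phi\log^2k$ and $h\gtrsim(k\log^2k)^{-1}$.

\medskip
\noindent\textbf{Algorithm 1.} Set $g_i^0:=\one_{K_i}f$. For $j=0,\dots,J-1$, with $r:=r_{j+1}$, do the following.
\begin{enumerate}
\item Processor $i$ computes $v_i:=\ii(\eta-\eps)R_\eta^{(i)}g_i^j$.
\item Whenever $E_{li}:=(K_i^r\cap K_l^{3\delta_*/4})\setminus K_l^r$ is nonempty, processor $l$ sends $v_l|_{E_{li}}$ to processor $i$, encoded by Lemma \ref{lem:code}. Let $v_{li}$ be the decoded function extended by zero.
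\item Processor $i$ sets $g_i^{j+1}:=\one_{K_i^r}v_i+\big(\sum_l\one_{K_l^r}\big)^{-1}\sum_lv_{li}$.
\end{enumerate}
Processor $i$ returns $\tilde u_i:=(\ii(\eta-\eps))^{-1}\sum_{j=1}^Jg_i^j$.

\begin{proposition}\label{prop:onelevel}
If $\Phi<kH$, then Algorithm 1 satisfies \eqref{eq:tol}. Its cost, including the exchange of coefficients, is at most $k^{d-1+\sigma}\Phi/H$.
\end{proposition}

\begin{proof}
The function $g_l^j$ vanishes outside $K_l^{r_j}$. The set $E_{li}^h$ does not meet $K_l^{r_j}$ and lies in $K_i^{\delta_*}\cap K_l^{\delta_*}$. Hence $v_l$ is a local solution without source in $E_{li}^h$, and both processors know the code. Put $\gamma_j:=(\sum_i\|g_i^j\|^2)^{1/2}$ and $g^j:=\sum_ig_i^j$. Lemma \ref{lem:code} applies as long as $\gamma_j\le k^2$.

Fix $x\in\Omega$, and let $I:=\{i:x\in K_i^r\}$ and $y_i:=(Tg_i^j)(x)$. Apart from the errors in Lemmas \ref{lem:code} and \ref{lem:decay}, step 3 produces the value zero for $i\notin I$, and
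\[
y_i+\frac1{|I|}\sum_{l\notin I}y_l=\Big(y_i-\frac1{|I|}\sum_{l\in I}y_l\Big)+\frac1{|I|}\sum_ly_l\qquad\text{for }i\in I .
\]
These values have the same sum as the $y_l$. The expression in parentheses is an orthogonal projection of the vector $y$, so the new vector has norm at most $|y|+|\sum_ly_l|$. There are at most $k^3$ subdomains. Therefore, as long as $\gamma_j\le k^2$,
\[
\|g^{j+1}-Tg^j\|\lesssim k^{5-N},\qquad \gamma_{j+1}\le\gamma_j+\|g^j\|+O(k^{5-N}).
\]
By induction, $\|g^j-T^jf\|\lesssim jk^{5-N}$ and $\gamma_j\lesssim j+1$, so $\gamma_j\le k^2$ for all $j\le J$. Comparison with \eqref{eq:series} gives $\|u-\tilde u\|\lesssim k^{9-N}$.

In each of the $J$ steps, each of the $H^{-d}$ processors sends a bounded number of messages of $O((kH)^{d-1}\log^Ck)$ bits. Together with \eqref{eq:setup}, this gives the cost.
\end{proof}

\section{Waveguide media}\label{sec:media}

Now we construct media that solve linear systems. We work in the stretched cube $(0,k)^d$, with coordinates $(z,y)$ or $(z,y,y')$, where $z$ is the direction of $x_1$. Under Assumption \ref{ass:regime}, set
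\begin{equation}\label{eq:params}
\Lambda:=k^{\sigma/10},\qquad m:=4\Big\lfloor\frac{\Phi}{4\Lambda^3}\Big\rfloor,\qquad L:=\max\{k\delta,\ m\Lambda^3\},\qquad \zeta:=t-\frac{\ii\eps}{k^2}.
\end{equation}
Here $t\in[0,k^{-3}]$ is a constant that will be added to the coefficient. The three terms in \eqref{eq:Phi} are what ensures that
\begin{equation}\label{eq:small}
L\le kH,\qquad mL|\zeta|\le2\Lambda^{-3}.
\end{equation}
In this section, $C_\theta$ denotes constants that depend only on $\theta$. We fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[3/4,\infty)$.

\subsection{Unitary networks}

Fix an even function $W\in C_c^\infty(-1,1)$ with $0\le W\le\theta/4$ and $W\not\equiv0$. The top of the spectrum of $\partial_y^2+W$ on $L^2(\R)$ is a simple isolated eigenvalue $\mu>0$. Its positive normalized eigenfunction $\varphi$ is even and decays exponentially. Put
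\[
b_0:=1+(d-2)\mu,\qquad \beta_0:=(b_0+\mu)^{1/2},\qquad\beta:=(\beta_0^2+\zeta)^{1/2}.
\]
We first study the planar operator
\[
P:=\partial_z^2+\partial_y^2+b_0+\zeta+\mathcal V(z,y).
\]
All potentials $\mathcal V$ below are real and independent of $\zeta$. They satisfy $|\mathcal V|\le\theta/2$, and each of their derivatives is bounded in terms of $\theta$ and its order alone.

Let $G$ be a multiple of $m$ with $k/(4\Lambda)\le G\le k/(3\Lambda)$. We place straight guides at $y_i:=2\Lambda i$, $1\le i\le G$, by taking $\mathcal V_0(y):=\sum_iW(y-y_i)$. Let $\varphi_i$ be $\varphi(y-y_i)$, cut off smoothly in $\Lambda/4<|y-y_i|<\Lambda/2$ and normalized. Let $\chi_i$ be a smooth cutoff that equals one on the support of $\varphi_i$ and vanishes for $|y-y_i|\ge\Lambda$. A \emph{guided wave} with \emph{amplitudes} $\mathbf a=(\mathbf a_+,\mathbf a_-)\in\C^{2G}$ at $z_0$ is a function
\[
\sum_ig_i(z)\varphi_i(y),\qquad g(z)=\mathbf a_+e^{\ii\beta(z-z_0)}+\mathbf a_-e^{-\ii\beta(z-z_0)} .
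\]
For $\mathcal V=\mathcal V_0$ and $|z-z_0|\le 2L$, it is annihilated by $P$ up to an error $O(e^{-c\Lambda})|\mathbf a|$.

\begin{lemma}[Unitary networks]\label{lem:unitary}
Let $U$ be a unitary matrix of order $G$ that is block diagonal with blocks of order $m$. There are a potential on a strip $0<z<\ell$ with $\ell\lesssim m\Lambda^2$, equal to $\mathcal V_0$ near both ends, and a matrix $\mathsf T$ with
\[
\|\mathsf T-\operatorname{diag}(U,\overline U)\|\lesssim|\zeta|\ell+k^{-20},
\]
such that the following holds. For each $\mathbf a\in\C^{2G}$ there is an $H^2$ function $\Psi$, supported in $\Lambda\le y\le k-\Lambda$, that agrees near the two ends with the guided waves of amplitudes $\mathbf a$ at $0$ and $\mathsf T\mathbf a$ at $\ell$, and satisfies
\[
\sup_z\|\Psi(z,\cdot)\|\le3|\mathbf a|,\qquad\|P\Psi\|\lesssim k^{-20}|\mathbf a| .
\]
\end{lemma}

\begin{proof}
We build two elementary devices of length $O(\Lambda^2)$. They will satisfy these estimates with $k^{-22}$ in place of $k^{-20}$ and $2$ in place of $3$.

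\emph{Step 1: phase shifters.} For $\alpha\in[0,2\pi)$, let $S(z):=\beta_0z+\alpha\psi(z/\Lambda^2)$. The functions $(\beta_0/S')^{1/2}e^{\pm\ii S}$ are exact solutions of $g''+(\beta_0^2+v)g=0$, where
\[
v:=(S')^2-(S')^{1/2}\big((S')^{-1/2}\big)''-\beta_0^2=O(\Lambda^{-2}).
\]
Adding $v(z)\chi_i(y)$ to $\mathcal V_0$ therefore multiplies the amplitudes in guide $i$ by the extra factors $e^{\pm\ii\alpha}$ when $\zeta=0$. For general $\zeta$ we use the exact solutions of $g''+(\beta^2+v)g=0$. By variation of constants, they differ from those above by $O(|\zeta|\Lambda^2)$. This realizes every diagonal unitary matrix.

\emph{Step 2: the double well.} To couple two neighbouring guides, translate $y$ so that they lie at $\pm\Lambda$, and consider
\[
\mathcal H_q:=\partial_y^2+b_0+W(y-q)+W(y+q),\qquad q_0\le q\le\Lambda,
\]
where $q_0$ is a large constant depending on $\theta$. On even $(+)$ or odd $(-)$ functions, this is an operator with a single well on a half-line. Localization by a quadratic partition of unity on the scale $q$ shows that its second min-max value is at most that of $\partial_y^2+b_0+W$ plus $O(q^{-2})$. Moreover, $\varphi_\pm:=2^{-1/2}(\varphi(y-q)\pm\varphi(y+q))$ satisfies $(\mathcal H_q-\beta_0^2)\varphi_\pm=O(e^{-cq})$. Hence in each parity class the top eigenvalue $\lambda_\pm(q)$ is simple and is separated from the rest of the spectrum uniformly in $q$. With the real normalized eigenfunction $e_\pm(q)$, it satisfies
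\begin{equation}\label{eq:doublewell}
|\lambda_\pm(q)-\beta_0^2|+\|e_\pm(q)-\varphi_\pm\|_{H^2}\lesssim e^{-cq}.
\end{equation}
Also $\lambda_+(q)>\lambda_-(q)$, because the top eigenvalue on the whole line is simple and has a positive eigenfunction.

Fix a parity and drop the sign. Let $\mathcal G_q$ be the inverse of $\mathcal H_q-\lambda(q)$ on the orthogonal complement of $e(q)$, extended by zero. Let $X$ be the space with norm $\|e^{c'(|y|-\Lambda)_+}v\|$. Conjugation by this weight perturbs the form of $\mathcal H_q$ by $O(c')$ relative to the $H^1$ norm. For a small fixed $c'>0$, the resolvent of $\mathcal H_q$ on a small circle of fixed radius around $\lambda(q)$ is thus uniformly bounded from $X$ to $X_2:=\{v:v,v',v''\in X\}$. Both $\mathcal G_q$ and the spectral projection are contour integrals of this resolvent, and $e(q)$ is the normalized projection of $\varphi_\pm$. Since all $q$-derivatives of $\mathcal H_q$ are bounded multiplication operators, $\lambda(q)$, $e(q)\in X_2$ and $\mathcal G_q:X\to X_2$ are bounded with all their $q$-derivatives, uniformly in $\Lambda$.

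\emph{Step 3: couplers.} Let $q(z):=\Lambda-(\Lambda-q_0)\psi(z/\Lambda^2)$ for $0\le z\le\Lambda^2$. Then keep $q=q_0$ for a length $\ell_0=O(1)$, and return to $q=\Lambda$ along the reflected ramp. We move the two wells to $\pm q(z)$. All derivatives of $q$ with respect to $Z:=z/\Lambda$, denoted by dots, are bounded. In each parity class we make the ansatz
\[
\Psi=\exp\Big(\ii\int_0^zp\dd z\Big)E,\qquad p=\sum_{j=0}^M\Lambda^{-j}p_j(Z),\qquad E=\sum_{j=0}^M\Lambda^{-j}e_j(Z,y),
\]
with $p_0=(\lambda(q)+\zeta)^{1/2}$ and $e_0=e(q)$. The order $M$ is a constant so large that $\Lambda^{1-M}\le k^{-22}$. Then
\[
P\Psi=\exp\Big(\ii\int_0^zp\dd z\Big)\Big[(\mathcal H_q+\zeta-p^2)E+\Lambda^{-1}(2\ii p\dot E+\ii\dot pE)+\Lambda^{-2}\ddot E\Big].
\]
The term of order zero in the bracket vanishes. For $1\le j\le M$, the coefficient of $\Lambda^{-j}$ is
\[
(\mathcal H_q-\lambda)e_j-2p_0p_je_0+F_j,
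\]
where $F_j$ is a sum of products of $p_l$, $e_l$ with $l<j$ and their $Z$-derivatives. It vanishes if we take $p_j:=(F_j,e_0)/(2p_0)$ and $e_j:=-\mathcal G_qF_j$. By Step 2 and induction, the $p_j$ and $e_j\in X_2$ are bounded with all their $Z$-derivatives, and are analytic in $|\zeta|<1/2$ with uniform bounds. For $j\ge1$ they vanish wherever $q$ is locally constant. The bracket is now $O(\Lambda^{-M-1})$ in $X$.

To control the exponential factor, first let $\zeta=0$. Put $w(z):=|\exp(\ii\int_0^zp)|^2$ and consider the flux $\mathcal F(z):=\Im\int\overline\Psi\,\partial_z\Psi\dd y$. We have
\[
\mathcal F=w\big(\sqrt{\lambda(q)}+O(\Lambda^{-1})\big),\qquad \mathcal F'=\Im\int\overline\Psi\,P\Psi\dd y=O(\Lambda^{-M-1})\mathcal F,
\]
and $\mathcal F=w\sqrt{\lambda(\Lambda)}$ exactly near both ends. So $w=1+O(k^{-22})$ at the far end. By \eqref{eq:doublewell}, $w\le1.1$ throughout if $q_0$ is large. For general $\zeta$, the function $p$ changes by $O(|\zeta|)$. Thus the even and odd waves are transmitted with factors
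\[
e^{\ii\vartheta_\pm}+O(|\zeta|\Lambda^2+k^{-22}),\qquad \vartheta_\pm=\vartheta_\pm^0+\ell_0\sqrt{\lambda_\pm(q_0)},
\]
where the real numbers $\vartheta^0_\pm$ do not depend on $\ell_0$. The waves travelling in the opposite direction are the complex conjugates of the waves constructed for $\bar\zeta$.

We cut these functions off in $5\Lambda/4<|y|<3\Lambda/2$, and join them to guided waves near the ends. By the bounds in $X_2$ and \eqref{eq:doublewell}, both operations cause errors $O(e^{-c\Lambda})$. In the basis of the two guides, we have realized
\[
e^{\ii(\vartheta_++\vartheta_-)/2}\begin{pmatrix}\cos\alpha&\ii\sin\alpha\\ \ii\sin\alpha&\cos\alpha\end{pmatrix},\qquad\alpha=\frac{\vartheta_+-\vartheta_-}2 .
\]
Since $\lambda_+(q_0)>\lambda_-(q_0)$, every $\alpha$ modulo $2\pi$ is obtained with $\ell_0=O(1)$.

\emph{Step 4: assembly.} Every unitary matrix of order two is such a coupler between two diagonal unitary matrices. Every unitary matrix of order $m$ is a product of at most $2m$ layers, each a direct sum of unitary blocks of order one or two on neighbouring indices \cite{Reck,Clements}. Devices on different guides have disjoint supports, so they can be placed side by side. We pad them with straight guides to a common length, which only adds known phases. Altogether we use $O(m)$ stages in series. By \eqref{eq:small}, the sum of the errors in their transfer matrices is $o(1)$, so all partial products have norm $1+o(1)$. Adding the errors of the stages proves the lemma.
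\end{proof}

\subsection{Embedding of linear systems}

Closing a network with a mirror produces a prescribed Dirichlet-to-Neumann map on the guides.

\begin{lemma}[Terminated networks]\label{lem:terminal}
Let $A$ be a real symmetric matrix of order $G$ with $\|A\|\le1$, block diagonal with blocks of order $m$. There are a potential on $z<0$, equal to $\mathcal V_0$ outside $-2L<z<-L$, and a matrix $\tilde A$ with $\|\tilde A-A\|\lesssim|\zeta|L+k^{-20}$, such that the following holds. For each $\xi\in\C^G$ there is an $H^2$ function $\Psi$, supported in $z\ge-2L$ and $\Lambda\le y\le k-\Lambda$, that equals the guided wave with
\[
g(z)=\cos(\beta z)\,\xi+\sin(\beta z)\,\tilde A\xi\qquad\text{for }-L<z<0,
\]
and satisfies $\sup_z\|\Psi(z,\cdot)\|\le C_\theta|\xi|$ and $\|P\Psi\|\lesssim k^{-20}|\xi|$.
\end{lemma}

\begin{proof}
We obtain the mirror by prescribing a solution, as in \cite{vNW}. Let $\gamma(z):=\gamma_0(1-\psi(z+1))$ and $r(z):=\gamma(z)\cos^2(\beta_0z)$. Then $g_0:=\exp(\int_0^zr)\cos(\beta_0z)$ solves
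\[
g_0''+(\beta_0^2+v)g_0=0,\qquad v:=\beta_0\gamma\sin(2\beta_0z)-r'-r^2 .
\]
Choose $\gamma_0>0$ so small that $|v|\le\theta/4$. For $z\le-1$ the function $v$ is periodic, and $g_0$ is a Floquet solution that decays exponentially as $z\to-\infty$. The monodromy matrix has determinant one, so the corresponding eigenvalue is simple. Hence for small $\zeta$ the equation $g''+(\beta^2+v)g=0$ has a solution $g_\zeta$ that decays at a uniform rate and has amplitudes $(\frac12,\frac12)+O(|\zeta|)$ at $z=0$. Cut off $g_\zeta$ near $z=-\Lambda$, and $v$ further to the left. With the potential $\mathcal V_0+v(z)$, we obtain for each $w\in\C^G$ an approximate solution with amplitudes $(w,w)+O(|\zeta||w|)$ at the end of the mirror.

Translate the mirror and follow it by the network of Lemma \ref{lem:unitary} for
\[
U:=e^{-\ii\beta_0L}U_A,\qquad U_A:=\exp(-\ii\arctan A),
\]
so that the network ends at $z=-L$. Both fit in $(-2L,-L)$ because $L\ge m\Lambda^3$. The amplitudes at $z=0$ are linear in $w$ and equal $(U_Aw,\overline{U_A}w)$ up to $O(|\zeta|L+k^{-20})|w|$. Up to the same error,
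\[
g(0)=2\cos(\arctan A)\,w,\qquad \beta^{-1}g'(0)=2\sin(\arctan A)\,w .
\]
Since $\cos(\arctan A)\ge2^{-1/2}$, we can solve $g(0)=\xi$ for $w$. This defines $\tilde A$ by $\tilde A\xi=\beta^{-1}g'(0)$ and proves the estimates.
\end{proof}

We use the interfaces $x_1=c_j:=(8j-4)H$ for $1\le j\le\lfloor1/(8H)\rfloor$. A processor belongs to the \emph{first group} if its cube lies in one of the slabs $c_j-4H\le x_1\le c_j$. All other processors form the \emph{second group}. Define the integer $Q$ by
\begin{equation}\label{eq:Q}
Qm=\lfloor1/(8H)\rfloor\,G^{d-1},\qquad\text{so that}\qquad H^{-1}(k/\Lambda)^{d-1}\lesssim Qm\le k^3 .
\end{equation}

\begin{proposition}[Embedding]\label{prop:embed}
There are $\tau_0>0$ and constants $C^0_\alpha$, depending only on $\theta$ and $\alpha$, and a linear map $\mathcal R:L^2(\Omega)\to\C^{Qm}$ with the following property. Let $A,B$ be real symmetric matrices of order $Qm$, block diagonal with blocks of order $m$, such that
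\begin{equation}\label{eq:AB}
\|A\|\le1,\qquad\|B\|\le1,\qquad\|(A+B)^{-1}\|\le m .
\end{equation}
Let $b\in\R^{Qm}$ with $|b|=1$, let $x:=(A+B)^{-1}b$, and let $t\in[0,k^{-3}]$. Then there are data $n=n_0+t$ and $f$ satisfying \eqref{eq:smooth} with the constants $C_\alpha^0$, such that:
\begin{itemize}
\item[(i)] $f$ depends only on $(b,t)$, and $n_0$ only on $(A,B)$. On the subdomains $\Omega_i$ of the first group $n_0$ depends only on $A$, and on those of the second group only on $B$.
\item[(ii)] If $\|R_\eps\|\le k^{13}$ and $\tilde u$ satisfies \eqref{eq:tol} with $\tau\le\tau_0$, then $|\mathcal R\tilde u-x|\le|x|/10$.
\end{itemize}
\end{proposition}

\begin{proof}
Let first $d=2$. Assign $G/m$ blocks to each interface, and use the coordinate $z=k(x_1-c_j)$ near it. On $z<0$ place the potential of Lemma \ref{lem:terminal} for these blocks of $A$. On $z>0$ place the reflection of the potential for the blocks of $B$. Elsewhere let $\mathcal V=\mathcal V_0$, and put $n_0:=1+\mathcal V$. For $d=3$, take $G$ such planar potentials $\mathcal V_l$, carrying different blocks, and put
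\[
n_0:=1+\sum_l\big(W(y'-y_l)+\chi_l(y')\mathcal V_l(z,y)\big).
\]
In this case all planar functions for $\mathcal V_l$ are multiplied by $\varphi_l(y')$ and summed over $l$. Our choice of $b_0$ makes the variables separate up to $O(e^{-c\Lambda})$.

The matrix $A$ affects $n_0$ only in the slabs $c_j-2H<x_1<c_j-\delta$, and $B$ only in $c_j+\delta<x_1<c_j+2H$. Since $\delta\le H$, this proves the statement on $n_0$ in (i).

Let $\tilde A,\tilde B$ be the direct sums of the matrices given by Lemma \ref{lem:terminal}. By \eqref{eq:small}, they differ from $A,B$ by $o(1/m)$. By \eqref{eq:AB}, the vector $\xi:=(\tilde A+\tilde B)^{-1}b$ exists and satisfies $|\xi-x|=o(1)|x|$. Note also that $|x|\ge1/2$. The approximate solutions on the two sides of the interfaces are the guided waves
\[
g_-=\cos(\beta z)\xi+\sin(\beta z)\tilde A\xi,\qquad g_+=\cos(\beta z)\xi-\sin(\beta z)\tilde B\xi=g_--\sin(\beta z)\,b .
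\]
We join them by taking $g:=g_--\psi(z)\sin(\beta z)\,b$ for $|z|<L$. Then
\[
-g''-\beta^2g=\big(\psi''(z)\sin(\beta z)+2\beta\psi'(z)\cos(\beta z)\big)\,b .
\]
Let $f$ be the sum of the components of this vector, each multiplied by the transverse profile of its guide. It depends only on $b$ and $t$, and \eqref{eq:smooth} holds.

We have built a function $\Psi$ with compact support in $(0,k)^d$ such that, in the stretched variables,
\[
\|\Psi\|\le C_\theta\sqrt L\,|x|,\qquad\|\Delta\Psi+(n_0+\zeta)\Psi+f\|\lesssim k^{-20}|x| .
\]
The exact solution of the stretched problem is $k^2u(\cdot/k)$. If $\|R_\eps\|\le k^{13}$, it differs from $\Psi$ by $O(k^{-5})|x|$. Thus \eqref{eq:tol} and $s\ge4$ show that $\tilde\Psi:=k^2\tilde u(\cdot/k)$ satisfies
\[
\|\tilde\Psi-\Psi\|\le(C_\theta\tau+o(1))\sqrt L\,|x| .
\]
For each interface and guide, let the corresponding component of $\mathcal R\tilde u$ be the integral of $\tilde\Psi$ over $-L<z<0$ against $(2/L)\cos(\beta_0z)$ times the transverse profile. As a map of $\tilde\Psi$, this has norm at most $2/\sqrt L$. Applied to $\Psi$, it gives $\xi+O(L^{-1}+|\zeta|L)|\xi|$. Hence $|\mathcal R\tilde u-x|\le(2C_\theta\tau+o(1))|x|$, which proves (ii).
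\end{proof}

When the absorption is very small, the shift $t$ makes these media admissible.

\begin{lemma}[Stability for most shifts]\label{lem:shift}
Let $0\le n_0\le2$ and $0\le\eps\le k^2$, and let $t$ be uniformly distributed in $[0,k^{-3}]$. With probability $1-O(1/k)$, the coefficient $n=n_0+t$ satisfies $\|R_\eps\|\le k^{13}$.
\end{lemma}

\begin{proof}
The Neumann operator $-\Delta-n_0$ on $(0,k)^d$ has $O(k^3)$ eigenvalues below $1$. With probability $1-O(1/k)$, the number $t$ is at distance at least $k^{-7}$ from its spectrum. The inverse of $-\Delta-n_0-t$ then maps $(H^1)'$ to $H^1$ with norm $O(k^7)$. Let $w$ solve the stretched impedance problem with source $F$. The imaginary part of the energy identity gives
\[
\eps k^{-2}\|w\|^2+\|w\|_{\partial}^2\le\|F\|\|w\|,
\]
where $\|\cdot\|_\partial$ is the $L^2$ norm on the boundary. Moving the absorption and the boundary term to the right-hand side, we get $\|w\|\lesssim k^7(\|F\|+\|F\|^{1/2}\|w\|^{1/2})$. Hence $\|w\|\lesssim k^{14}\|F\|$. Existence follows from the Fredholm alternative, and rescaling gives $\|R_\eps\|\lesssim k^{12}$.
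\end{proof}

\section{Complexity analysis}\label{sec:analysis}

It remains to show that the systems in Proposition \ref{prop:embed} need about $Qm^2$ bits when one party holds $A$ and the other holds $B$. We give the parties Gaussian matrices with a small correlation $\rho$. The expected output of a protocol with $D$ bits varies slowly in $\rho$ on the scale $D^{-1/2}$, up to logarithms (Lemma \ref{lem:analytic}). One entry of the expected solution oscillates on the scale $1/m$ (Lemma \ref{lem:gue}). Comparing the two gives the bound for one block, and compression extends it to $Q$ blocks.

\subsection{Communication cost of linear systems}

Let $\gamma$ be the standard Gaussian measure on a Euclidean space. Let $\mathbb P_\rho$ be the law of two standard Gaussian vectors whose corresponding coordinates form independent pairs with correlation $\rho$. For complex $|z|\le1$, the Mehler operator $\mathcal M_z$ multiplies the Hermite polynomials of total degree $j$ by $z^j$. Beckner's inequality \cite{Beckner} states that, in every dimension,
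\begin{equation}\label{eq:beckner}
\|\mathcal M_{\pm\ii\sqrt{p-1}}\,v\|_{L^{p/(p-1)}(\gamma)}\le\|v\|_{L^p(\gamma)},\qquad 1<p\le2 .
\end{equation}

\begin{lemma}[Analytic continuation of the expected output]\label{lem:analytic}
Consider a deterministic two-party protocol of cost $D$ whose transcript determines an output in $[0,1]$. Its expected output $\Pi(\rho)$ under $\mathbb P_\rho$ extends analytically to the unit disc, and
\[
|\Pi(z)|\le\exp\big(4Dr^2\log(1/r)\big)\qquad\text{for }|z|\le r\le1/e .
\]
\end{lemma}

\begin{proof}
The transcripts partition the pairs of inputs into at most $2^D$ product sets $E_j\times F_j$. Let $o_j$ be the outputs and $w_j:=\gamma(E_j)\gamma(F_j)$, so that $\sum_jw_j=1$. The function
\[
\Pi(z):=\sum_jo_j\int(\mathcal M_z\one_{E_j})\one_{F_j}\dd\gamma
\]
is analytic in the disc and continuous on its closure. On $[-1,1]$ it is the expected output, so $|\Pi|\le1$ there. On the unit circle, $|\Pi|\le\sum_jw_j^{1/2}\le2^{D/2}$. For imaginary $z\ne0$, H\"older's inequality and \eqref{eq:beckner} with $p=1+|z|^2$ give
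\[
|\Pi(z)|\le\sum_jw_j^{1/p}\le2^{D(1-1/p)}\le2^{D|z|^2}.
\]
Thus $\log_2|\Pi(z)|\le D|z|^2$ on the boundary of each quarter disc. For $0<\alpha<2$, the function
\[
|z|^\alpha\,\frac{\cos(\alpha(\arg z-\pi/4))}{\cos(\alpha\pi/4)}
\]
is harmonic in the first quarter disc and is at least $|z|^2$ on its boundary. The maximum principle, applied in the same way in all four quarters, gives $\log_2|\Pi(z)|\le Dr^\alpha/\cos(\alpha\pi/4)$ for $|z|\le r$. Take $\alpha=2-1/\log(1/r)$. Then $r^\alpha=er^2$ and $\cos(\alpha\pi/4)\ge1/(2\log(1/r))$, and the assertion follows.
\end{proof}

Let $\nu:=m/4$. We apply the lemma to the space of Hermitian matrices of order $\nu$. It has real dimension $\nu^2$, and its standard Gaussian measure has density proportional to $\exp(-\frac12\operatorname{tr}X^2)$. For a pair $(X_1,X_2)$ define
\begin{equation}\label{eq:Y}
Y_1:=\sqrt{\nu/2}\,X_1-\nu I,\qquad Y_2:=\sqrt{\nu/2}\,X_2,\qquad \mathsf g:=\big[(I+(Y_1+Y_2)^2)^{-1}\big]_{11}\in[0,1].
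\end{equation}
Let $\Gamma(\rho)$ be the expectation of $\mathsf g$ under $\mathbb P_\rho$.

\begin{lemma}[Oscillation of the expected solution]\label{lem:gue}
Let $\omega:=\sqrt3\,\nu/2$ and $c_*:=e^{-\sqrt3}/(2\sqrt3)$. There are real numbers $c_\nu,\vartheta_\nu$ such that
\[
\nu\,\Gamma'(\rho)=c_\nu-c_*\cos(\omega\rho-\vartheta_\nu)+O(\nu^{-1/4})\qquad\text{for }|\rho|\le\nu^{-3/4}.
\]
\end{lemma}

\begin{proof}
Let $h_j$ be the orthonormal Hermite functions associated with the weight $e^{-x^2/2}$. The mean eigenvalue density of the Gaussian matrix, with total mass $\nu$, is $\mathcal K=\sum_{j<\nu}h_j^2$, and $\mathcal K'=-\sqrt\nu\,h_\nu h_{\nu-1}$; see \cite{HT}. In particular $\mathcal K\le\int|\mathcal K'|\le\sqrt\nu$.

The Plancherel--Rotach formula \cite[Theorem 8.22.9]{Szego} states that, for $x=\sqrt{4j+2}\cos\phi$ and $\phi$ in a compact subset of $(0,\pi)$,
\[
h_j(x)=\frac{\sin\Theta_j(x)+O(1/j)}{j^{1/4}\sqrt{\pi\sin\phi}},\qquad\Theta_j(x):=\frac{2j+1}4(\sin2\phi-2\phi)+\frac{3\pi}4 .
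\]
Differentiation gives $\partial_x\Theta_j=\sqrt{j+1/2}\,\sin\phi$ and, at fixed $x$, $\partial_j\Theta_j=-\phi$. Therefore
\[
\mathcal K'(x)=\frac{\cos(2\Theta_\nu+\phi)-\cos\phi}{2\pi\sin\phi}+O(1/\nu)\qquad\text{for }\tfrac13\sqrt\nu\le x\le\tfrac53\sqrt\nu .
\]
So $\mathcal K'$ is bounded in this range. Expanding at $x=\sqrt\nu$, where $\phi=\pi/3+O(1/\nu)$, we find a phase $\vartheta_\nu$ such that
\begin{equation}\label{eq:Kprime}
\mathcal K'\Big(\sqrt\nu+\frac y{\sqrt\nu}\Big)=\frac{\cos(\sqrt3\,y+\vartheta_\nu)-\frac12}{\sqrt3\,\pi}+O(\nu^{-1/2})\qquad\text{for }|y|\le2\nu^{1/4}.
\end{equation}

Under $\mathbb P_\rho$, the matrix $(X_1+X_2)/\sqrt2$ is a standard Gaussian matrix multiplied by $\kappa:=\sqrt{1+\rho}$. By unitary invariance, $\nu\Gamma$ is the expected trace of $(I+(Y_1+Y_2)^2)^{-1}$. With $x(y):=(\nu+y)/(\kappa\sqrt\nu)$, the function $F:=\kappa\nu\Gamma$ satisfies
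\[
F(\rho)=\frac1{\sqrt\nu}\int_\R\frac{\mathcal K(x(y))}{1+y^2}\dd y\in[0,\pi],\qquad F'(\rho)=-\frac1{2\kappa^3}\int_\R\frac{\nu+y}{\nu}\,\frac{\mathcal K'(x(y))}{1+y^2}\dd y .
\]
In the last integral, the range $|y|>\nu/2$ contributes $O(1/\nu)$ because $\int|\mathcal K'|\le\sqrt\nu$. The range $\nu^{1/4}<|y|\le\nu/2$ contributes $O(\nu^{-1/4})$ because $\mathcal K'$ is bounded there. For $|y|\le\nu^{1/4}$ we have $\sqrt\nu\,x(y)-\nu=y-\nu\rho/2+O(\nu^{-1/2})$, and \eqref{eq:Kprime} applies. Since $\int e^{\ii\sqrt3y}(1+y^2)^{-1}\dd y=\pi e^{-\sqrt3}$, we obtain
\[
F'(\rho)=\frac1{4\sqrt3}-c_*\cos(\omega\rho-\vartheta_\nu)+O(\nu^{-1/4}).
\]
Finally, $\nu\Gamma'=F'/\kappa-F/(2\kappa^3)=F'-F(0)/2+O(|\rho|)$.
\end{proof}

\begin{lemma}[One system]\label{lem:single}
Let $\nu$ be large. Suppose that the transcript of a deterministic protocol of cost $D$ determines a number in $[0,1]$ that is within $\nu^{-3}$ of $\mathsf g$, except on a set of $\mathbb P_0$-probability at most $2\exp(-\log^3\nu)$. Then $D\gtrsim\nu^2/\log^2\nu$.
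\end{lemma}

\begin{proof}
Let $h:=\pi/\omega$, $j:=\lceil3\log_2\nu\rceil$ and $r:=(j+1)h=O(\log\nu/\nu)$. For $0\le\rho\le r$, the density of $\mathbb P_\rho$ with respect to $\mathbb P_0$ has second moment $(1-\rho^2)^{-\nu^2}\le\exp(C\log^2\nu)$. By the Cauchy--Schwarz inequality, the exceptional set has $\mathbb P_\rho$-probability at most $\nu^{-3}$. Hence $|\Pi-\Gamma|\le2\nu^{-3}$ on $[0,r]$.

Let $\Delta_h$ be the forward difference with step $h$. Lemma \ref{lem:gue} gives
\[
\nu\,\Delta_h\Gamma(\rho)=c_\nu h+\frac{2c_*}{\omega}\sin(\omega\rho-\vartheta_\nu)+O(\nu^{-5/4}).
\]
Choose $\rho_0\in[0,h]$ such that the sine has modulus one. It then alternates in sign along $\rho_0,\rho_0+h,\dots$, while further differences annihilate the constant term. So $|\Delta_h^j\Gamma(\rho_0)|\gtrsim2^j\nu^{-2}$, and consequently $|\Delta_h^j\Pi(\rho_0)|\gtrsim2^j\nu^{-2}\ge\nu$. On the other hand, Cauchy's estimate and Lemma \ref{lem:analytic} give
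\[
|\Delta_h^j\Pi(\rho_0)|\le h^j\max_{[0,r]}|\Pi^{(j)}|\le\frac{j!}{(j+1)^j}\max_{|z|\le2r}|\Pi(z)|\le\exp\big(CD\nu^{-2}\log^3\nu\big).
\]
Comparing the two bounds proves the lemma.
\end{proof}

To pass to many systems we use two published results. Let $(A,B)$ be a random pair of inputs from finite sets, and let $\mathsf M$ be the transcript of a protocol together with its shared randomness. In terms of mutual information, the \emph{internal} and \emph{external information costs} are
\[
I_{\rm int}:=I(\mathsf M;A\mid B)+I(\mathsf M;B\mid A),\qquad I_{\rm ext}:=I(\mathsf M;A,B).
\]
The chain rule gives
\begin{equation}\label{eq:extint}
I_{\rm ext}=I_{\rm int}+I(A;B)-I(A;B\mid\mathsf M)\le I_{\rm int}+I(A;B).
\end{equation}
The following statements hold for every input distribution.
\begin{itemize}
\item[(a)] \emph{Direct sum} \cite{BBCR,BR}. Suppose that a protocol of cost $D$ solves $Q$ independent instances of a task with probability at least $2/3$. Embedding one instance in a random coordinate gives a protocol of cost at most $D$ that solves it with probability at least $2/3$ and has $I_{\rm int}\le2D/Q$.
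\item[(b)] \emph{Compression} \cite{BBCR}. A protocol of cost $D$ can be simulated by a protocol of cost $O((1+I_{\rm ext})\log^C(D+2))$. After the simulation, the first party holds a transcript whose joint law with the inputs is within $1/10$ of the original one in total variation.
\end{itemize}

\begin{theorem}[Many systems]\label{thm:linear}
Let $m$ be a large multiple of $4$, and let $Q\ge1$. One party holds real symmetric matrices $A_1,\dots,A_Q$ of order $m$ and the other holds $B_1,\dots,B_Q$, where each pair $(A_i,B_i)$ satisfies \eqref{eq:AB}. Let $\mathbf e_1$ be the first unit vector. Suppose that a protocol of cost $D$ gives both parties, with probability at least $2/3$ on every such input, all the vectors $(A_i+B_i)^{-1}\mathbf e_1$ with error at most $m^{-10}$. Then
\[
D+Qm\gtrsim Qm^2/\log^C(Qm).
\]
\end{theorem}

\begin{proof}
We may assume that $D\le Qm^2$.

\emph{Step 1: the inputs.} Given Hermitian matrices $X_1,X_2$, replace $X_i$ by zero if $\|X_i\|>2.5\sqrt\nu$. This happens with Gaussian probability at most $e^{-c\nu}$. Round the real and imaginary parts of the entries to multiples of $\nu^{-10}$, and form $Y_1,Y_2$ as in \eqref{eq:Y}. Let $A$ and $B$ be the real symmetric matrices of order $4\nu=m$ that represent
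\[
\frac1m\begin{pmatrix}Y_1&I\\ I&-Y_1\end{pmatrix}\qquad\text{and}\qquad\frac1m\begin{pmatrix}Y_2&0\\0&-Y_2\end{pmatrix}
\]
on real and imaginary parts. They range over finite sets and have norm at most one. With $Y=Y_1+Y_2$, the square of the sum of the two displayed matrices is $m^{-2}\operatorname{diag}(I+Y^2,I+Y^2)$. So every pair $(A,B)$ satisfies \eqref{eq:AB}. Component $\nu+1$ of $(A+B)^{-1}\mathbf e_1$ is $m[(I+Y^2)^{-1}]_{11}$. Unless a matrix was replaced by zero, the resolvent identity shows that this component divided by $m$ is within $O(\nu^{-8})$ of the original $\mathsf g$. Under $\mathbb P_0$, the matrices $A$ and $B$ are independent.

\emph{Step 2: solving half of any large set.} Let $Z$ be a set of pairs $(A,B)$ with $\mathbb P_0(Z)\ge\exp(-\log^3\nu)$. Consider $\mathbb P_0$ conditioned on $Z$. Its relative entropy with respect to the product measure $\mathbb P_0$ is $O(\log^3\nu)$, so $I(A;B)\lesssim\log^3\nu$. Apply (a), \eqref{eq:extint} and (b) to this distribution. We obtain a protocol of cost $O((D/Q+1)\log^C(Qm))$ after which the first party holds the solution, with error at most $m^{-10}$, with probability greater than $1/2$.

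The parties now check this candidate $\hat x$. They reject it if $|\hat x|>2m$. Otherwise they round it and exchange $\hat x$, $A\hat x$ and $B\hat x$ to precision $m^{-12}$, using $O(m\log m)$ bits. They accept if the computed residual is at most $m^{-9}$. A correct candidate is always accepted, and an accepted candidate has error at most $2m^{-8}$. After fixing the randomness, we have a deterministic protocol of cost $O((D/Q+m)\log^C(Qm))$. It accepts at least half of $Z$ in measure, and is accurate on every input that it accepts.

\emph{Step 3: covering.} Start with the set $Z$ of all pairs. Apply Step 2, remove the accepted pairs from $Z$, and repeat. After $O(\log^3\nu)$ repetitions, $\mathbb P_0(Z)<\exp(-\log^3\nu)$. Run all these protocols in turn, and output component $\nu+1$ of the first accepted vector, divided by $m$ and clipped to $[0,1]$. Output zero if none is accepted. This protocol satisfies the hypothesis of Lemma \ref{lem:single}. Hence $(D/Q+m)\log^C(Qm)\gtrsim m^2$.
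\end{proof}

\subsection{Communication cost of the Helmholtz problem}

\begin{theorem}[Sharp communication bound]\label{thm:main}
Let $d\in\{2,3\}$ and $\theta\in(0,1/2]$, and let $\tau_0$ and $C_\alpha^0$ be as in Proposition \ref{prop:embed}. Fix constants $C_\alpha\ge C_\alpha^0$ in Assumption \ref{ass:data}, tolerances $0\le\tau\le\tau_0$ and $s\ge4$ in \eqref{eq:tol}, and $\sigma\in(0,1)$. Then there is $k_0$ with the following property. For all $k\ge k_0$, all integers $1/H\ge8$, all $0\le\delta\le H$ and all $\eps\ge0$ such that
\[
\Phi=\min\Big\{kH,\ \frac k{\sqrt\eps},\ \frac k{\eps\delta}\Big\}\ge k^\sigma,
\]
we have
\[
k^{-\sigma}\,\frac{k^{d-1}}H\,\Phi\ \le\ \Comm(k,H,\delta,\eps)\ \le\ k^{\sigma}\,\frac{k^{d-1}}H\,\Phi .
\]
If $\Phi<kH$, the upper bound is achieved by the one-level Algorithm 1.
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:central} if $\Phi=kH$, and Proposition \ref{prop:onelevel} otherwise.

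For the lower bound, take a solver of cost $D$, and let $m$ and $Q$ be given by \eqref{eq:params} and \eqref{eq:Q}. We construct a protocol for the task in Theorem \ref{thm:linear}. The parties assemble their inputs into block diagonal matrices $A$ and $B$.

Let $b$ be a unit vector known to both parties, and let $x=(A+B)^{-1}b$. They draw $t\in[0,k^{-3}]$ from the shared randomness and run the solver on the data of Proposition \ref{prop:embed}. By part (i), each party can simulate one group of processors, so this takes at most $D$ bits. By Lemma \ref{lem:shift}, the data are admissible with probability $1-O(1/k)$. If they are not, the simulation is stopped after $D$ bits and its outcome is arbitrary.

Each party applies $\Re\mathcal R$ to the sum of the outputs of its processors. It rounds the components to multiples of $k^{-5}$ and sends them modulo $\lceil k\rceil^2$, using $O(Qm\log k)$ bits. Since $|x|\le m$, the sum of the two rounded vectors is recovered from these residues whenever the solver has succeeded. By part (ii), both parties then know a vector within $|x|/8$ of $x$, with probability at least $3/5$.

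Repeat this $O(\log k)$ times independently. With probability at least $1-1/k$, more than half of the candidates lie within $|x|/8$ of $x$. Select the candidate that is the centre of the smallest ball containing more than half of the candidates. This ball has radius at most $|x|/4$ and contains a good candidate, so its centre is within $3|x|/8$ of $x$. By scaling, the procedure works for every common right-hand side.

Now apply iterative refinement, starting from zero, to the right-hand side $(\mathbf e_1,\dots,\mathbf e_1)$. In each step the parties compute the residual of the current iterate with error at most $k^{-20}$, using $O(Qm\log k)$ bits, and apply the procedure above to it. They stop if an iterate has norm greater than $k^4$, which can happen only after a failure. A successful step multiplies the error by at most $3/8$ and adds $O(mk^{-20})$. After $O(\log k)$ steps the error is below $m^{-10}$, with probability $1-O(\log k/k)$.

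The total cost is $O((D+Qm\log k)\log^2k)$. Since $m\gtrsim\Phi/\Lambda^3\ge k^{7\sigma/10}$, Theorem \ref{thm:linear} and \eqref{eq:Q} give
\[
D\gtrsim\frac{Qm^2}{\log^Ck}\gtrsim\frac{k^{d-1}\Phi}{H\Lambda^{d+2}\log^Ck}\ge\frac{k^{d-1-\sigma/2}\,\Phi}{H\log^Ck}.
\]
This proves the lower bound for large $k$.
\end{proof}

\begin{remark}[Scalable coarse solvers]
Consider a two-level solver in the setting of Theorem \ref{thm:main}. Suppose that it needs $k^{o(1)}$ iterations, and that its fine level exchanges $k^{d-1+o(1)}/H$ bits per iteration. Then the setup and the coarse solves must together exchange at least $k^{d-1-o(1)}\Phi/H$ bits for some admissible medium. If $\eps H^2\le1$, this is $k^{d-o(1)}$, whatever the dimension of the coarse space and whatever the coarse solver.
\end{remark}

\begin{remark}[Uniformly stable problems]
The obstruction does not require a large stability constant. For $\eps=k$, every admissible medium satisfies $\|u\|_V\lesssim\|f\|$. Let $H=k^{-\alpha}$ with $0<\alpha<1$. Up to a factor $k^{o(1)}$, the cost is $k^d$ for $\alpha\ge1/2$ and every $\delta\le H$. For $\alpha<1/2$ it is $k^{d-1/2+\alpha}$ without overlap, and $k^{d-1+2\alpha}$ with $\delta=H$.
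\end{remark}

\section{Conclusion}

Under Assumptions \ref{ass:data} and \ref{ass:regime}, we have determined the worst-case communication needed to solve a heterogeneous Helmholtz problem with one source, up to a factor $k^{o(1)}$. Either a one-level Schwarz method is optimal, or the information exchanged is as large as the medium itself. In this sense a coarse space cannot replace overlap, and no coarse solver restores communication of interface size for all admissible media.

Two questions are not settled here. First, for $\eps=0$ we require only a polynomial bound on the solution operator, and our construction uses resonant cavities. We have not proved a bound in terms of the stability constant for nontrapping media without absorption. Second, with many sources the setup of a coarse space can be shared, and the sharp dependence of the cost on the number of sources remains to be found.

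\begin{thebibliography}{99}
\small
\bibitem{Aug} Y. Augenstein. Maxwell's equations are universal for sparse linear algebra. arXiv:2610.38913, 2026.
\bibitem{BL} I. Babu\v{s}ka and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9:373--406, 2011.
\bibitem{BDHS} G. Ballard, J. Demmel, O. Holtz, and O. Schwartz. Minimizing communication in numerical linear algebra. \emph{SIAM J. Matrix Anal. Appl.}, 32:866--901, 2011.
\bibitem{BBCR} B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. \emph{SIAM J. Comput.}, 42:1327--1363, 2013.
\bibitem{BH} M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 95:1--28, 2003.
\bibitem{Beckner} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102:159--182, 1975.
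\bibitem{BR} M. Braverman and A. Rao. Information equals amortized communication. \emph{IEEE Trans. Inform. Theory}, 60:6058--6069, 2014.
\bibitem{CR} A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. \emph{SIAM J. Comput.}, 41:1299--1317, 2012.
\bibitem{CLWW} F. Chang, Z. Li, G. Wang, and M. Wang. Fourier level inequalities on the discrete cube via complex hypercontractivity and Riesz transforms. arXiv:2611.08289, 2026.
\bibitem{Clements} W. R. Clements, P. C. Humphreys, B. J. Metcalf, W. S. Kolthammer, and I. A. Walmsley. Optimal design for universal multiport interferometers. \emph{Optica}, 3:1460--1465, 2016.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.
\bibitem{DKS} Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{Proc. COLT}, 2019. arXiv:1902.03498.
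\bibitem{EVO} Y. A. Erlangga, C. Vuik, and C. W. Oosterlee. On a class of preconditioners for solving the Helmholtz equation. \emph{Appl. Numer. Math.}, 50:409--425, 2004.
\bibitem{EEE} N. Mohammadi Estakhri, B. Edwards, and N. Engheta. Inverse-designed metastructures that solve equations. \emph{Science}, 363:1333--1338, 2019.
\bibitem{FFG} P. J. Forrester, N. E. Frankel, and T. M. Garoni. Asymptotic form of the density profile for Gaussian and Laguerre random matrix ensembles with orthogonal and symplectic symmetry. \emph{J. Math. Phys.}, 47:023301, 2006.
\bibitem{FGLL} S. Fu, S. Gong, G. Li, and Y. Liao. Robust edge multiscale space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems. arXiv:2610.41095, 2026.
\bibitem{FGLW} S. Fu, S. Gong, G. Li, and Y. Wang. Discrete edge multiscale space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems. arXiv:2610.19354, 2026.
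\bibitem{GS} J. Galkowski and E. A. Spence. Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems. \emph{SIAM J. Numer. Anal.}, 64:29--54, 2026.
\bibitem{GST} J. Galkowski, E. A. Spence, and P.-H. Tournier. Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation. arXiv:2610.11774, 2026.
\bibitem{GSTW} U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. In \emph{Proc. FOCS}, 2023. arXiv:2307.13926.
\bibitem{GGGLS} S. Gong, M. J. Gander, I. G. Graham, D. Lafontaine, and E. A. Spence. Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation. \emph{Numer. Math.}, 152:259--306, 2022.
\bibitem{GSV} I. G. Graham, E. A. Spence, and E. Vainikko. Domain decomposition preconditioning for high-frequency Helmholtz problems with absorption. \emph{Math. Comp.}, 86:2089--2127, 2017.
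\bibitem{GSZ} I. G. Graham, E. A. Spence, and J. Zou. Domain decomposition with local impedance conditions for the Helmholtz equation with absorption. \emph{SIAM J. Numer. Anal.}, 58:2515--2543, 2020.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen. Random matrices with complex Gaussian entries. \emph{Expo. Math.}, 21:293--337, 2003.
\bibitem{HL} Q. Hu and Z. Li. A hybrid two-level weighted Schwarz method for Helmholtz equations. \emph{SIAM J. Numer. Anal.}, 63:716--743, 2025.
\bibitem{LXZZ} P. Lu, X. Xu, B. Zheng, and J. Zou. Two-level hybrid Schwarz preconditioners for the Helmholtz equation with high wave number. \emph{SIAM J. Numer. Anal.}, 63:2187--2220, 2025.
\bibitem{LT} Z.-Q. Luo and J. N. Tsitsiklis. On the communication complexity of distributed algebraic computation. \emph{J. ACM}, 40:1019--1047, 1993.
\bibitem{MASZ} C. Ma, C. Alber, R. Scheichl, and Y. Zhang. Two-level restricted additive Schwarz preconditioner based on multiscale spectral generalized FEM for heterogeneous Helmholtz problems. \emph{J. Sci. Comput.}, 105:99, 2025.
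\bibitem{vNW} J. von Neumann and E. Wigner. \"Uber merkw\"urdige diskrete Eigenwerte. \emph{Phys. Z.}, 30:465--467, 1929.
\bibitem{Reck} M. Reck, A. Zeilinger, H. J. Bernstein, and P. Bertani. Experimental realization of any discrete unitary operator. \emph{Phys. Rev. Lett.}, 73:58--61, 1994.
\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{VWW} S. S. Vempala, R. Wang, and D. P. Woodruff. The communication complexity of optimization. In \emph{Proc. SODA}, 2020. arXiv:1906.05832.
\bibitem{XYGGZ} Y. Xie, Y. Yu, S. Gong, I. G. Graham, and C.-S. Zhang. Massively parallel Schwarz methods for the high-frequency Helmholtz equation with $O(k)$ convergence. arXiv:2611.01075, 2026.
\bibitem{Yao} A. C.-C. Yao. Some complexity questions related to distributive computing. In \emph{Proc. STOC}, pages 209--213, 1979.
\end{thebibliography}

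\end{document}
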